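# A local converse turnpike theorem for terminal functionals in analytic systems with at least three independent controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of maximizing the lower limit at infinity of a utility, which depends on both state and control, is considered. We determine the systems that have the turnpike property for every strictly quasi-concave utility with a unique optimal stationary point. The classification is local. It applies near a stationary point where the system is analytic, has a controllable linearization and has at least three independent controls. Statistical convergence of optimal solutions holds for all such utilities if and only if the system, up to a change of time, is of Volterra type or of von Neumann type. Ordinary convergence holds for all of them if and only if it is of Volterra type. The sufficiency statements are global and need neither analyticity nor controllability.

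*Keywords:* turnpike property, terminal functional, differential inclusions, statistical convergence, normal forms

*MSC:* 49J21, 93B10, 37C70

## 1. Introduction

This paper asks which control systems have the turnpike property for all convex preferences at once. The property means that optimal trajectories stay close to the best stationary point for most of the time; see [15] for a survey.

For integral functionals with a given cost, the property is closely tied to strict dissipativity, and converse results are available [2, 4]. For terminal functionals in discrete time, statistical and ideal convergence of optimal paths are proved in [6, 9, 11]. The conditions in these works couple the dynamics with the objective.

A different approach was taken by Mamedov [8] and by Mammadov and Evans [10], whose paper is our starting point. They impose a condition on the dynamics alone, membership of a class $\mathcal A$. It is shown in [10] that no solution is then better than the stationary points, for any quasi-concave utility. Moreover, optimal solutions converge if the utility is strictly quasi-concave and the optimal stationary point is unique. That paper also asks what remains true outside $\mathcal A$, and conjectures an answer in the plane. We know of no earlier condition on the dynamics that is necessary as well as sufficient for these conclusions.

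We find such a condition near a stationary point of an analytic system with a controllable linearization and at least three independent controls. Exactly two families of systems occur. The first generalizes the Lotka–Volterra equations. The second consists of linear growth models written in relative quantities, as in the turnpike theory of von Neumann growth [13]. Both give statistical convergence, but only the first gives ordinary convergence for all strictly quasi-concave utilities. For any other such system, there is a smooth strictly concave utility for which a periodic solution is better, at every instant, than all stationary points. Under the same assumptions, $\mathcal A$ contains only time changes of linear systems.

Sufficiency rests on Volterra's averaging argument (see [5]) and on supporting prices in the manner of [13]. The main work is the necessity. It begins with small sinusoidal cycles, as in the frequency test of periodic control [1]. It then obtains conservation laws from closed trajectories, an idea going back to Livšic [7], and assembles them by projective geometry.

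Section 2 sets up the problem, and Section 3 states the results with examples. Section 4 contains the lemmas and Section 5 the proofs of the theorems.

## 2. Problem formulation and assumptions

Let $z=(x,v)\in\mathbb R^n\times\mathbb R^m$ and $Ez=x$. Consider the differential inclusion

$$\dot x=f(z),\qquad \dot v\in W(z),\qquad z\in\mathcal D. \tag{1}$$

We call $v$ the control; its rate of change is limited by $W$. The following are assumed throughout:

- (i) $\mathcal D$ is closed and convex with non-empty interior, and $f$ is continuous;
- (ii) $W$ is upper semi-continuous, with compact images that contain a fixed ball centred at $0$;
- (iii) utilities $u(z)$ are continuous on an open convex set containing $\mathcal D$.

An inclusion $\dot z\in g(z)+U$, with $g$ continuous and $U$ convex and compact, takes the form (1) in linear coordinates near any point where $-g\in\operatorname{ri}U$. Here "ri" is the relative interior, and "co" will denote the convex hull.

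### 2.1. Solutions and stationary points

Let $\mathbf X$ be the set of bounded absolutely continuous solutions $\mathbf z=z(t)$, $t\ge0$. They are Lipschitz. The $\omega$-limit set of $\mathbf z$ is denoted by $P(\mathbf z)$, and the set of stationary points is

$$M=\{z\in\mathcal D: f(z)=0\}.$$

The converse theorem concerns a point $z_0\in M\cap\operatorname{int}\mathcal D$ satisfying

**(R)** $f$ is real analytic near $z_0$, the pair $A=f_x(z_0)$, $B=f_v(z_0)$ is controllable, and $\operatorname{rank}B\ge3$.

### 2.2. Classes of systems

System (1) belongs to the class $\mathcal A$ of [8, 10] if, for every $S\subset\mathcal D$ with $0\in\operatorname{co}f(S)$, the set $\operatorname{co}S$ meets $M$.

**Definition 2.1.** The system is of *Volterra type* if

$$D\Phi(x)f(z)=\lambda(z)L(z), \tag{2}$$

and of *von Neumann type* if

$$f(z)=\lambda(z)\big(L(z)-\gamma(z)x\big). \tag{3}$$

Here $\lambda>0$ is continuous, $L$ is an affine map to $\mathbb R^n$, $\gamma$ is an affine function, and $\Phi$ is a $C^1$ map to $\mathbb R^n$ with invertible derivative.

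The equations $\dot x_i=x_iL_i(z)$, $x_i>0$, satisfy (2) with $\Phi_i=\log x_i$. If $(X_0,X)$ obeys a homogeneous linear system with control $V$, then $x=X/X_0$ and $v=V/X_0$ satisfy (3). In that case $\gamma$ is the growth rate of $X_0$, and the stationary points are the balanced growth paths.

### 2.3. Objective functional

We maximize

$$J(\mathbf z)=\liminf_{t\to\infty}u(z(t))=\min_{P(\mathbf z)}u .$$

Let $u^*=\sup_Mu$. A point of $M$ where $u=u^*$ is an optimal stationary point (o.s.p.). A solution *converges statistically* to $z^*$ if $\{t:|z(t)-z^*|\ge\varepsilon\}$ has density zero for each $\varepsilon>0$. We study four properties of the dynamics.

- **(B)** For every quasi-concave $u$ and every $\mathbf z\in\mathbf X$, $J(\mathbf z)\le u^*$.
- **(S)** For every strictly quasi-concave $u$ with a unique o.s.p. $z^*$, every $\mathbf z\in\mathbf X$ with $J(\mathbf z)\ge u^*$ converges statistically to $z^*$.
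- **(T)** The same holds with ordinary convergence.
- **(T₁)** Property (T) holds for those $C^1$ strictly concave $u$ whose unique o.s.p. lies in $\operatorname{int}\mathcal D$.

Theorems 3.1 and 3.3 of [10] say that systems of class $\mathcal A$ have (B) and (T).

A property or normal form holds *near* $z_0$ if it holds after $\mathcal D$ is replaced by some closed convex neighbourhood of $z_0$ in $\mathcal D$, possibly $\mathcal D$ itself.

## 3. Main results

**Theorem 3.1.** (Turnpike property) *Systems of Volterra type have (B), (S) and (T). Systems of von Neumann type have (B) and (S). They also have (T₁) if the affine map $z\mapsto(\gamma(z),L(z)-sx)$ is onto $\mathbb R^{n+1}$ for each $s\in\gamma(M)$.*

The main result is the converse.

**Theorem 3.2.** (Converse turnpike theorem) *Assume (R). The following are equivalent:*

1. *(B) holds near $z_0$;*
2. *(S) holds near $z_0$;*
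3. *(T₁) holds near $z_0$;*
4. *the system is of Volterra type or of von Neumann type near $z_0$.*

*Moreover, (T) holds near $z_0$ if and only if the system is of Volterra type near $z_0$. The functions $\Phi$ and $\lambda$ can be taken analytic.*

*If statement 4 fails, there are a $C^1$ strictly concave $u$ and a periodic solution with $u(z(t))>u^*$ for all $t$.*

**Corollary 3.3.** *Assume (R). The system belongs to $\mathcal A$ near $z_0$ if and only if $f=\lambda L$ near $z_0$, with $\lambda>0$ continuous and $L$ affine.*

Lemma 4.4 gives a quick test. Under (R), all four properties fail unless $D^2f(z_0)(a,a)$ is parallel to $Ea$ for every $a\in\ker Df(z_0)$.

**Example 3.4.** Let $n=m=3$.

- The system $\dot x_i=x_i(v_i-x_i)$ has (T) near $x=v=(1,1,1)$, although it is not in $\mathcal A$.
- The system $\dot x_i=v_i-x_1x_i$ is of von Neumann type. It is not of Volterra type, since $M$ is curved. Near $0$ it has (B), (S) and (T₁), but not (T).
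- The system $\dot x_i=v_i-x_i^2$ fails the test at $0$ and has none of the four properties.

The situation in the plane is different. Part (a) below is the statement conjectured in [10, Section 3]. It is close to the Poincaré–Bendixson theory for inclusions in [3], and we give a short direct proof.

**Theorem 3.5.** (Planar systems) *(a) Let $b$ be upper semi-continuous, with non-empty compact images, on a closed convex subset of $\mathbb R^2$. The convex hull of the $\omega$-limit set of any bounded solution of $\dot x\in b(x)$ contains a point with $0\in\operatorname{co}b(x)$.*

*(b) If $n=2$ and $f$ is affine in $v$, then (1) has (B).*

**Example 3.6.** Let $n=m=2$ and $f=v-(x_2^2,0)$. This analytic controllable system has (B). It is not of Volterra type near $0$, since $M$ is curved. It is not of von Neumann type there either, since (3) would make $v$ parallel to $x$ on $M$. So the number 3 in (R) cannot be lowered.

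Apart from Proposition 5.1, we do not classify systems with $\operatorname{rank}B\le2$.

## 4. Preliminary lemmas

Take $z_0=0$, let $f$ be analytic with $(A,B)$ controllable, and put

$$F=Df(0),\qquad H=D^2f(0),\qquad T=\ker F.$$

Near $0$, the set $M$ is a manifold with tangent space $T$, and $\dim ET=\operatorname{rank}B$. The letters $p,q$ denote row vectors. A vanishing wedge product expresses linear dependence. Analytic identities are extended from open sets to connected domains without comment.

An *$\varepsilon$-cycle* is a periodic Lipschitz function with $\dot x=f(z)$, $|z|<\varepsilon$ and $|\dot z|<\varepsilon$. The normal forms will be derived from the following condition.

**(C)** For some $\varepsilon>0$, the convex hull of every $\varepsilon$-cycle meets $M$.

This condition passes to nearby stationary points and to restrictions of the system to linear subspaces.

**Lemma 4.1.** *If (C) fails, there are a $C^1$ strictly concave $u$ with a unique, interior o.s.p. and a periodic solution avoiding $M$ with $J>u^*$. Hence each of (B), (S), (T), (T₁) implies (C).*

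*Proof.* Take a small cycle whose convex hull $K$ misses $M$. It is a solution by (ii). Let $z^*$ be a point of $M$ nearest to $K$. It is close to $0$, because $0\in M$. For small $\delta>0$, take $u(z)=-\operatorname{dist}(z,K)^2-\delta|z-z^*|^2$. ∎

We use the following standard consequences of controllability [14].

- The map $sE-F$ is onto for every $s\in\mathbb C$. This is equivalent to controllability.
- Some feedback $v=\Lambda x$ makes $A+B\Lambda$ Hurwitz.
- For some $\Lambda$ and $b$, the single-input pair $(A+B\Lambda,Bb)$ is controllable.
- There are *Brunovský coordinates* $y_j^{(i)}$, $1\le j\le m$, $0\le i\le k_j$. These are linear coordinates of $z$, and those with $i<k_j$ are coordinates of $x$. The system $\dot x=Fz$ reads $\frac{d}{dt}y_j^{(i)}=y_j^{(i+1)}$ for $i<k_j$. Also $k_j>0$ exactly when $j\le\operatorname{rank}B$.

Let $\partial$ be the derivation $y_j^{(i)}\mapsto y_j^{(i+1)}$ on polynomials in all the $y_j^{(i)}$, $i\ge0$. It raises by one the highest order that occurs. Therefore

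$$Q(\partial)\chi\ne0\quad\text{for every non-zero polynomial $Q$ and non-constant polynomial $\chi$.} \tag{4}$$

A linear function $h=\sum h_j(\partial)y_j$ of $z$ *has no zeros* if the polynomials $h_j$ have no common complex root. Equivalently, $h$ is non-zero on $\ker(sE-F)$ for each $s$. Call $p$ *regular* if $pB\neq0$ and $pE$ has no zeros.

If $h$ is non-zero on $\ker E$, we can restrict the system to $\ker h$ by eliminating one control. The rank of $B$ then drops by at most one.

**Lemma 4.2.** *Let $\operatorname{rank}B\ge2$.*

*(a) Regular vectors $p$ are dense. For such $p$, the system $\dot x=Fz$ on $R_p=\{px=pFz=0\}$, with state space $\ker p$, is controllable.*

*(b) Every non-zero linear function on $T$ has a linear extension $h$, non-zero on $\ker E$, such that $\dot x=Fz$ is controllable on $\ker h$.*

*(c) There is a non-empty open set of independent pairs $(p,q)$, each having a feedback $\Lambda$ such that $p(A+B\Lambda)=q(A+B\Lambda)=0$ and $A+B\Lambda$ is Hurwitz on $\ker p\cap\ker q$.*

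*Proof.* (a) For generic $p$, the first two polynomials of $pE$ are coprime. Given $\xi\in\ker p$, solve $(sE-F)z=\xi$ and add an element of the kernel to obtain $px=0$. Then $pFz=0$ too. So $sE-F$ maps the complexification of $R_p$ onto that of $\ker p$.

(b) The restriction to $T$ prescribes the numbers $h_j(0)$, which are not all zero. Add generic multiples of $s^{k_1}$ and $s^{k_2}$ to the first two. Then $h$ has no zeros, and we argue as in (a).

(c) Take $px=(\partial+1)^{k_1-1}y_1$ and $qx=(\partial+1)^{k_2-1}y_2$. Define $\Lambda$ by $pFz=qFz=0$ and $(\partial+1)^{k_j}y_j=0$ for $j\ge3$. As $pB$ and $qB$ are independent, $\Lambda$ can be adjusted continuously to nearby pairs. ∎

Part (c) of the next lemma is a local form of the fundamental theorem of projective geometry.

**Lemma 4.3.** *(a) Let $g,y$ be analytic maps near $0$ with $g\wedge y=0$, $y(0)=0$ and $\operatorname{rank}Dy(0)\ge2$. Then $g=\mu y$ with $\mu$ analytic. If $y$ is linear and $g$ is homogeneous of degree $d$, then $\mu$ is homogeneous of degree $d-1$.*

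*(b) Let $G$ be linear of rank at least 2 and let $\beta$ be a bilinear form. If $\beta(e,a)Gb+\beta(e,b)Ga$ is symmetric in $a,b,e$, then $\beta=0$.*

*(c) Let $\varphi(x,w)$ be analytic and non-zero near a point, and let $\varphi$ and the columns of $\varphi_w$ span at least three dimensions there. If*

$$\varphi\wedge\varphi_wa\wedge\varphi_{ww}(a,a)=0\quad\text{for all }a, \tag{5}$$

*then locally $\varphi$ is a non-vanishing scalar multiple of an analytic map that is affine in $w$.*

*Proof.* (a) Take two components $y_1,y_2$ as coordinates. The identity $y_1g_2=y_2g_1$ shows that $y_1$ divides $g_1$. Put $\mu=g_1/y_1$.

(b) Symmetry gives $2\beta(e,a)Ga=\beta(a,a)Ge+\beta(a,e)Ga$. The vectors $Ga,Ge$ are independent for a dense set of pairs. Hence $\beta(a,e)=2\beta(e,a)=4\beta(a,e)$.

(c) Condition (5) is unchanged by scalar factors, so assume $\varphi=(1,g)$. Then $G=g_w$ has rank at least 2. By (a),

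$$g_{ww}(a,b)=\tau(a)Gb+\tau(b)Ga$$

for a unique, hence analytic, 1-form $\tau$. Differentiate along $e$. Up to symmetric terms, the result is the expression in (b) with $\beta(e,a)=(D_e\tau)(a)-\tau(e)\tau(a)$. So $\beta=0$. It follows that $\tau=-d_w\log\rho$ with $\rho_{ww}=0$, and then $(\rho g)_{ww}=0$. ∎

**Lemma 4.4.** *Under (R) and (C), there is a linear function $\theta$ on $T$ such that*

$$H(a,a)=\theta(a)Ea,\qquad a\in T. \tag{6}$$

*Proof.* By Lemma 4.3(a), it suffices to exclude an $a\in T$ with $Ea$ and $H(a,a)$ independent. Suppose there is one. Since $\dim ET\ge3$, we can choose a small $b\in T$ such that $Ea$, $Eb$ and $H(a,a)+H(b,b)$ are independent. Choose $p$ that annihilates the first two vectors, but annihilates neither the third nor all of $ET$.

The space $\ker(sE-F)$ depends continuously on $s$. Perturbing $a+ib$ and $p$, we obtain $\omega>0$, $w\in\ker(i\omega E-F)$ and a real $p$ such that:

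- $\operatorname{Re}Ew$ and $\operatorname{Im}Ew$ are independent and annihilated by $p$;
- $pH(w,\bar w)\ne0$;
- $pE$, and hence $pF$, is non-zero on $\ker(2i\omega E-F)$.

Solve

$$Fw_0=-\tfrac14H(w,\bar w),\qquad (2i\omega E-F)w_2=\tfrac14H(w,w),\qquad pFw_2=0,$$

with $w_0$ real. The function

$$\tilde z(t)=\varepsilon\operatorname{Re}(we^{i\omega t})+\varepsilon^2\big(w_0+\operatorname{Re}(w_2e^{2i\omega t})\big)$$

satisfies $\dot x=f(z)$ up to $O(\varepsilon^3)$. Let $A+B\Lambda$ be Hurwitz. The contraction principle gives an exact periodic solution $\tilde z+(\xi,\Lambda\xi)$ with $\xi,\dot\xi=O(\varepsilon^3)$. On this cycle, and so on its convex hull $K$,

$$pFz=-\tfrac14\varepsilon^2pH(w,\bar w)+O(\varepsilon^3). \tag{7}$$

By (C) there is $z\in K\cap M$. It lies within $O(\varepsilon^2)$ of the plane spanned by $\operatorname{Re}w$ and $\operatorname{Im}w$, on which $F$ is injective. Also $Fz=O(|z|^2)=O(\varepsilon^2)$, because $f(z)=0$. Thus $z=O(\varepsilon^2)$, and then $Fz=O(\varepsilon^4)$. This contradicts (7). ∎

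The next lemma turns the absence of cycles into a conservation law.

**Lemma 4.5.** *Let $\dot x=g(x,w,\delta,\sigma)$ be analytic near the origin, with $g(0)=0$, control $w$, and parameters $\delta\in\mathbb R$ and $\sigma$. Suppose that at the origin*

$$pg_x=0,\qquad pg_w=0,\qquad pg_\delta\neq0,$$

*and that $(g_x,g_w)$ is controllable on $\ker p$. Suppose also that, for some $\varepsilon>0$, there is no $\varepsilon$-cycle with $0<|\delta|<\varepsilon$ and $|\sigma|<\varepsilon$. Then there is an analytic $\Psi(x,\sigma)$ with*

$$\Psi_x(0,0)=p,\qquad \Psi_x(x,\sigma)\,g(x,w,0,\sigma)=0 .$$

*Proof.* Regard $\zeta=(x,w)$ as the state and $\dot w$ as the input. The linearization is controllable on the hyperplane $\{px=0\}$. Choose a space $\mathcal U$ of bounded inputs on $[0,1]$ that the linearized end-point map sends isomorphically onto this hyperplane. Fix a line through $0$ transversal to it, with coordinate $px$.

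By the implicit function theorem, for small $(\zeta,\delta,\sigma)$ a unique small input in $\mathcal U$ steers $\zeta$ to the line. Let $\Psi^+(\zeta,\delta,\sigma)$ be the coordinate of the point reached. Likewise, a unique small point $\Psi^-(\zeta,\delta,\sigma)$ of the line is steered to $\zeta$ by a small input in $\mathcal U$. Both functions are analytic, and $\Psi^+_x(0)=p$.

Let $\zeta_t^\delta$, $0\le t\le1$, be the trajectory from $\zeta$ with a small constant input $c$. Put

$$\Delta(\delta)=\Psi^+(\zeta_t^\delta,\delta,\sigma)-\Psi^-(\zeta,\delta,\sigma).$$

When $\zeta,\sigma,c$ vanish, $\Delta(0)=0$ and $\Delta'(0)=(2+t)pg_\delta\ne0$. So for all small $\zeta,\sigma,c$, the function $\Delta$ has a small root. At this root the three arcs form an $\varepsilon$-cycle, so the root is $\delta=0$.

Hence $\Psi^+(\zeta_t^0,0,\sigma)$ does not depend on $t$. This means that $\Psi^+_xg+\Psi^+_wc=0$ at $\delta=0$ for all small $c$. Both terms therefore vanish, and we take $\Psi=\Psi^+|_{\delta=0}$. ∎

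**Lemma 4.6.** *(a) Let $X$ be an analytic vector field with $X(0)=0$. Let $\Psi=(\Psi_1,\dots,\Psi_j)$ be analytic first integrals with independent differentials, and let $DX(0)$ be Hurwitz on $\ker D\Psi(0)$. Then every analytic first integral is a function of $\Psi$ near $0$.*

*(b) Let $\dot\xi=g(\xi,w)$ be analytic, with $\dim\xi\ge2$ and a controllable linearization at the stationary point $0$. If analytic $Y(\xi)$ and $\mu(\xi)$ satisfy $DY\,g=\mu g$, then $\mu$ is constant.*

*Proof.* (a) On each level set of $\Psi$ near $0$, the field is a small perturbation of a stable linear field. So all points of that level set in a fixed neighbourhood of $0$ converge to a single equilibrium.

(b) Restricting the control, we may assume there is one input, with Brunovský state coordinates $y,\dots,y^{(k-1)}$, $k\ge2$. Subtracting $Y(0)+\mu(0)\xi$ from $Y$, assume $Y(0)=0$ and $\mu(0)=0$.

Suppose $\mu\not\equiv0$, and let $\mu_d$ be its lowest homogeneous term. Comparing lowest terms in each component and using (4), we find that $\mu_dy^{(i)}$ lies in the image of $\partial$ for $1\le i\le k$.

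A polynomial in this image is affine in its highest derivative. If $\mu_d$ had order $i\ge1$, then $\mu_dy^{(i)}$ would violate this. So $\mu_d$ is a multiple of $y^d$, with $d\ge1$. But then $y^dy''-\partial(y^dy')=-d\,y^{d-1}(y')^2$ lies in the image, which is again impossible. ∎

## 5. Proofs of main theorems

### 5.1. Proof of Theorem 3.1

Fix $\mathbf z\in\mathbf X$ and let $P=P(\mathbf z)$. Let $\mathcal Z$ be the set of locally uniform limits of shifts $z(t_k+\cdot)$ with $t_k\to\infty$. It is compact and shift-invariant. Its elements $\zeta:\mathbb R\to P$ satisfy $\dot x=f(\zeta)$, where $x=E\zeta$, and one of them passes through each point of $P$.

In the von Neumann case put $\hat x=(1,x)$ and $L_s=(\gamma-s,\,L-sx)$. The zeros of $L_s$ in $\mathcal D$ are the stationary points with $\gamma=s$. Along any $\zeta\in\mathcal Z$,

$$\frac{d}{dt}\,q\hat x=\lambda\,qL_s-\lambda(\gamma-s)\,q\hat x. \tag{8}$$

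In particular, if $qL_s(\zeta)\ge0$, then the sign of $q\hat x$ is non-decreasing in time.

**(i)** Let $\nu$ be an ergodic probability measure on $\mathcal Z$, let $\mu$ be the law of $\zeta(0)$, and let $K=\operatorname{co}\operatorname{supp}\mu$. We claim that

$$\operatorname{ri}K\cap M\neq\emptyset. \tag{9}$$

In the Volterra case, invariance and (2) give $\int\lambda L\,d\mu=0$. The barycentre of the normalized measure $\lambda\mu$ lies in $\operatorname{ri}K$ and is a zero of $L$.

In the von Neumann case, choose $s$ with $\int\lambda(\gamma-s)\,d\mu=0$. Let $q$ be any vector with $qL_s\ge0$ on $K$. Almost every $\zeta$ stays in $K$, is recurrent in both time directions, and has time averages given by $\mu$. Fix such a $\zeta$. By recurrence and monotonicity of the sign, $q\hat x$ is always positive, always negative or identically zero.

In the last case (8) gives $qL_s(\zeta)\equiv0$. In the other cases, divide (8) by $q\hat x$ and average over $[0,t_k]$, where $t_k\to\infty$ and $\zeta(t_k)\to\zeta(0)$. The average of $\lambda qL_s/q\hat x$ tends to zero. As $q\hat x$ is bounded and of one sign, the average of $qL_s$ tends to zero too.

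So $\int qL_s\,d\mu=0$ in every case, and $qL_s$ vanishes on $K$. By the separation theorem, $0\in\operatorname{ri}L_s(K)=L_s(\operatorname{ri}K)$. This proves (9).

**(ii)** An ergodic measure exists, so $\operatorname{co}P$ meets $M$. For quasi-concave $u$ we obtain $J(\mathbf z)=\min_{\operatorname{co}P}u\le u^*$. This is (B).

Now let $u$ be strictly quasi-concave with unique o.s.p. $z^*$, and let $J(\mathbf z)\ge u^*$. If the set $K$ in (9) had more than one point, then $u>u^*$ on $\operatorname{ri}K$, which is impossible. So the only invariant probability measure on $\mathcal Z$ is concentrated at the constant function $z^*$.

Weak limits of time averages of the shifts of $\mathbf z$ are such measures. This proves (S). The same argument, applied to $\zeta\in\mathcal Z$, shows that

$$z^*\text{ is a limit point of }\zeta(t)\text{ both as }t\to+\infty\text{ and as }t\to-\infty. \tag{10}$$

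**(iii)** In the Volterra case, suppose that $P\neq\{z^*\}$. Then $u>u^*$ on $\operatorname{ri}\operatorname{co}P$, so $0\notin\operatorname{ri}L(\operatorname{co}P)$. Hence some $qL$ is non-negative and not identically zero on $P$. Along each $\zeta\in\mathcal Z$ the function $q\Phi$ is non-decreasing, and so it is constant by (10). Thus $qL=0$ on $P$, a contradiction. This proves (T).

**(iv)** In the von Neumann case, assume the surjectivity condition and let $u$ be as in (T₁). Let $K$ now be the intersection of $\{z\in\mathcal D:u\ge u^*\}$ with a closed ball about $z^*$ containing $P$. Put $s^*=\gamma(z^*)$ and $\ell(z)=Du(z^*)(z-z^*)$. Strict concavity gives $\ell>0$ on $K\setminus\{z^*\}$. We may therefore assume $\ell\not\equiv0$.

For $s\ne s^*$ we have $0\notin L_s(K)$, so there is a unit vector $q_s$ with $q_sL_s>0$ on $K$. Since $L_s(z^*)=(s^*-s)\hat x^*$, the number $q_s\hat x^*$ has the sign of $s^*-s$. By (8) and (10), $q_s\hat x$ has this sign along the whole of each $\zeta\in\mathcal Z$.

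Let $q$ be any limit of $q_s$ as $s\to s^*$. The affine function $qL_{s^*}$ is non-zero, vanishes at $z^*$ and is non-negative on $K$. The set $K$ contains a segment from $z^*$ in each direction in which $\ell$ increases. Hence $qL_{s^*}$ is a positive multiple of $\ell$. By surjectivity this determines $q$, so the limits from both sides agree.

Consequently $q\hat x\equiv0$ along each $\zeta$. Then (8) gives $\ell(\zeta)\equiv0$, and $\zeta\equiv z^*$. Thus $P=\{z^*\}$. ∎

### 5.2. Proof of Theorem 3.2

We return to the notation of Section 4. There are two cases, according to whether $M$ is flat near $0$. The flat case is proved for rank two, because it is used on hyperplanes in the other case.

**Proposition 5.1.** *Let $f$ be analytic, $(A,B)$ controllable, $n\ge3$ and $\operatorname{rank}B\ge2$. If (C) holds and $M=T$ near $0$, then near $0$*

$$D\Phi(x)f(z)=\lambda(z)Fz,$$

*where $\Phi,\lambda$ are analytic, $\Phi(0)=0$, $D\Phi(0)=I$ and $\lambda(0)=1$.*

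*Proof.* **(i)** Choose a pair $(p_0,q_0)$ as in Lemma 4.2(c) with $p_0$ regular. Choose $e$ with $p_0e=1$ and $q_0e=0$. Let $p$ vary near $p_0$ in the hyperplane $pe=1$.

Restrict the system to $\{pFz=\delta\}$ by eliminating one control. For $\delta\ne0$ this convex set misses $M$ near $0$, so by (C) it contains no small cycle. Lemma 4.5, with parameter $p$, gives an analytic $\Psi(x,p)$ such that $\varphi=\Psi_x$ satisfies

$$\varphi(x,p)f(z)=0\quad\text{whenever }pFz=0. \tag{11}$$

The linear terms in (11) show that $\varphi(0,p)$ is a non-zero multiple of $p$.

**(ii)** Take $q$ near $q_0$ with $qe=0$, and let $\Lambda$ be the feedback for $(p,q)$. By (11), the functions $\Psi(\cdot,p+tq)$ are first integrals of $f(x,\Lambda x)$. So are their $t$-derivatives $\Psi_0,\Psi_1,\Psi_2$ of orders $0,1,2$ at $t=0$.

The differentials of $\Psi_0,\Psi_1$ at $0$ span the same plane as $p,q$. By Lemma 4.6(a), $\Psi_2$ is a function of $\Psi_0,\Psi_1$. Therefore

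$$\varphi\wedge\varphi_pq\wedge\varphi_{pp}(q,q)=0.$$

This holds for an open set of directions $q$, hence for all of them. By Lemma 4.3(c), $\varphi(x,p)$ is a non-zero multiple of $pN(x)$ for some analytic matrix $N$. We normalize it so that $N(0)=I$.

**(iii)** The forms $\alpha_p=pN(x)\,dx$ are multiples of exact forms, so $\alpha_p\wedge d\alpha_p=0$. This identity is homogeneous in $p$ and thus holds for all $p$.

Let $X_a=N^{-1}a$, and define the $x$-dependent vector $[a,b]=N[X_a,X_b]$. If $pa=pb=0$, integrability gives $p[a,b]=0$. Hence $[a,b]\in\operatorname{span}(a,b)$.

As in [12], the map induced by $[a,\cdot]$ on $\mathbb R^n/\mathbb Ra$ is then a scalar $\vartheta(a)$. It equals $\operatorname{tr}[a,\cdot]/(n-1)$, so it is linear in $a$, and $[a,b]=\vartheta(a)b-\vartheta(b)a$. Regarding $\vartheta$ as a 1-form through the frame $X_a$, we have $d\alpha_p=-\vartheta\wedge\alpha_p$.

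Differentiation gives $d\vartheta\wedge\alpha_p=0$ for all $p$. Since $n\ge3$, it follows that $d\vartheta=0$. Write $\vartheta=d\log\rho$ with $\rho(0)=1$. All the forms $\rho\alpha_p$ are closed, so $\rho N=D\Phi$ for some $\Phi$ with $\Phi(0)=0$.

**(iv)** Take a small point with $Fz\ne0$ and $p_0Fz=0$. For all nearby $z$, the vectors $p$ allowed in (11) span the annihilator of $Fz$. Thus $D\Phi f\wedge Fz=0$ on an open set, and hence identically. Lemma 4.3(a) gives $\lambda$. ∎

**Proposition 5.2.** *Assume (R) and (C), and suppose that $M$ does not coincide with $T$ near $0$. Then near $0$*

$$f(z)=\lambda(z)\big(Fz-\gamma(z)x\big), \tag{12}$$

*where $\lambda$ is analytic, $\lambda(0)=1$, and $\gamma$ is linear and non-zero on $T$.*

*Proof.* **(i) Affine subspaces in $M$.** Write $M$ as a graph $w+g(w)$, $w\in T$, with $g$ taking values in a complement $T'$. Identity (6) holds at all points of $M$ near $0$. Differentiating $f(w+g(w))=0$ twice gives

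$$g''(a,b)=\theta(a)Gb+\theta(b)Ga,\qquad G=-\tfrac12(Df|_{T'})^{-1}E(I+g').$$

Here $\theta$ is an analytic 1-form and $\operatorname{rank}G\ge3$. As $M$ is not flat, $\theta\ne0$ at points arbitrarily close to $0$. At such points, for $a,b,e\in\ker\theta$,

$$g'''(a,b,e)=(D_e\theta)(a)Gb+(D_e\theta)(b)Ga.$$

By Lemma 4.3(b), $(D_e\theta)(a)=0$ on $\ker\theta$. So $\ker\theta$ is integrable and its leaves are pieces of hyperplanes. Along them $g''=0$.

In steps (ii) and (iii) we move the origin to any one of these points. By what was just shown, $M$ locally contains the subspace $M_0=\ker\theta\subset T$.

**(ii) Dependence on the control.** Extend $\theta$ to a function $h$ as in Lemma 4.2(b). For small $q$, consider the hyperplanes

$$\Pi_q=\{h(z)=qFz\}.$$

They contain $M_0$ and are transversal to $M$. Hence $M\cap\Pi_q=M_0$ in a neighbourhood of $0$ independent of $q$. The restricted systems have controllable linearizations and rank at least two. So Proposition 5.1 applies to each of them. Let $\Phi$ be the map it gives for $\Pi_0$.

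It follows that $f$ stays in a fixed plane along any line $z+t(0,a)$ in $\Pi_q$. Thus

$$f\wedge f_va\wedge f_{vv}(a,a)=0 \tag{13}$$

whenever $z$ and $(0,a)$ lie in the same $\Pi_q$. Choose such a pair in $\Pi_0$ with $Fz$ and $Ba$ independent. For every nearby pair, the equations $qFz=h(z)$ and $qBa=h(0,a)$ have a small solution $q$. So (13) holds on an open set, and hence identically.

Apply Lemma 4.3(c) to $D\Phi f$ at a point $(0,v_0)\in\Pi_0$ with $Bv_0\ne0$, scaled to be sufficiently small. Its rank hypothesis holds because $\operatorname{rank}B\ge3$. We obtain an analytic $\ell(x,v)$, affine in $v$, with $\ell(0,v_0)\ne0$ and $D\Phi f\wedge\ell=0$ near $0$.

On $\Pi_0$ we have $\ell\wedge Fz=0$. For fixed $x$ both maps are affine in $v$, and the second has rank at least two. By Lemma 4.3(a), applied to their homogenizations, they are proportional. After dividing $\ell$ by a non-vanishing analytic function of $x$, we have $\ell=Fz$ on $\Pi_0$. Hence $\ell=Fz-h(z)\eta(x)$ for an analytic $\eta$.

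The quadratic terms of $D\Phi f\wedge\ell=0$ give $\eta(0)=0$. By Lemma 4.3(a),

$$D\Phi\,f=\lambda\big(Fz-h(z)\eta\big),\qquad\lambda(0)=1. \tag{14}$$

**(iii) A normal form at each point.** Use $\xi=\Phi(x)$ as the state coordinate. Let $p$ be regular for the system on $\Pi_0$. For $\delta\ne0$, the convex set $\Pi_q\cap\{pFz=\delta\}$ misses $M$ near $0$. Lemma 4.5, with parameter $q$, and (14) give $\Psi(\xi,q)$ such that

$$\Psi_\xi(\xi,q)\big(Fz-(qFz)\eta\big)=0\quad\text{on }\Pi_q\cap\{pFz=0\}. \tag{15}$$

For $q=0$, the function $p\xi$ is also a first integral. By Lemma 4.6(a), applied with a feedback that is stabilizing on $\ker p$, $\Psi(\xi,0)$ is a function of $p\xi$. Composing $\Psi$ with its inverse, we may assume $\Psi(\xi,0)=p\xi$.

Differentiate (15) in $q$ at $q=0$, keeping $x$ fixed and adjusting $v$ to preserve both constraints. With $Y(\xi)=\Psi_q(\xi,0)$, this gives

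$$DY\,Fz=(p\eta)\,Fz\quad\text{on }\Pi_0\cap\{pFz=0\}.$$

On this set, the system $\dot\xi=Fz$ preserves each hyperplane $p\xi=\text{const}$. Since $p$ is regular, $pE$ is non-zero on $M_0$. So each of these hyperplanes near $0$ carries a stationary point close to $0$. The linearization there is controllable, by Lemma 4.2(a) and continuity. Lemma 4.6(b), with $Y$ projected onto $\ker p$, shows that $p\eta$ is constant on each hyperplane.

Thus $pD\eta\wedge p=0$ for all regular $p$, and so for all $p$. This means $D\eta=\kappa I$. Equality of mixed derivatives makes $\kappa$ constant, so $\eta=\kappa\xi$. Also $\kappa\neq0$, since otherwise (14) would make $M$ flat.

We have proved the following. Near each $z_1\in M$ close to the original point and with $\theta\neq0$,

$$D\Phi\,f=\lambda\,(L-c\,\Phi). \tag{16}$$

Here $L$ and $c$ are affine, $c(z_1)=0$, and $dc$ is a non-zero multiple of $\theta$ on the tangent space of $M$ at $z_1$. It remains to show that $\Phi$ is projective. For this we compare infinitely many of these forms.

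**(iv) Comparison of the normal forms.** Choose a short arc $\Gamma\subset M\cap\{\theta\ne0\}$, transversal to $\ker\theta$, on which $E$ is injective. For each $z_1\in\Gamma$, choose a ball about $z_1$ with these properties: (16) holds there with $\lambda>0$, the map $\Phi$ is a diffeomorphism on its projection, and $z_1$ is the only zero of $c$ on its intersection with $\Gamma$.

Since $\Gamma$ is uncountable, there is an infinite set $\Sigma\subset\Gamma$ whose radii exceed a common $r>0$ and whose diameter is less than $r$. Each form attached to a point of $\Sigma$ is then valid near all points of $\Sigma$.

Move the origin to any point of $\Sigma$, and let $F$ be the derivative there. Relation (16) is preserved by the substitutions

$$(\Phi,L)\mapsto\big(S(\Phi-b),\,S(L-cb)\big),\qquad(\lambda,L,c)\mapsto(\lambda/k,\,kL,\,kc),$$

where $S$ is invertible and $k>0$. So we can normalize every form by $\Phi(0)=0$, $D\Phi(0)=I$ and $\lambda(0)=1$. The terms of order at most one in (16) then give

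$$L=F+sE,\qquad s=c(0).$$

On $M$ we have $L=c\Phi$. Hence, for the form attached to $z_1$, the zeros of $L$ in $\Sigma$ are exactly $0$ and $z_1$. Different points $z_1$ therefore give different numbers $s$. We index the forms by $s$.

Fix a regular $p$ and a vector $e$ with $pe=1$. Write

$$p\Phi_s=px+\psi_s,\qquad f=(pf)e+f^\circ,$$

so that $\psi_s=O(|x|^2)$ and $f^\circ\in\ker p$. On $R_p$, relation (16) gives

$$-(1+D\psi_s\,e)\,pf=D\psi_s\,f^\circ+\lambda_sc_s\psi_s. \tag{17}$$

The right side involves only the restriction of $\psi_s$ to $\ker p$. If that restriction is non-zero, with lowest homogeneous term $\chi_s$, then the lowest term on the right is $(\partial+s)\chi_s$. Here $\partial$ belongs to the controllable linear system on $R_p$, and this term is non-zero by (4).

Suppose $pf\not\equiv0$ on $R_p$, and let $\chi$ be the lowest term of $-pf$. Then

$$(\partial+s)\chi_s=\chi$$

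for infinitely many $s$. The $\chi_s$ are polynomials of one degree on $\ker p$. So they satisfy a non-trivial relation $\sum a_i\chi_{s_i}=0$ with distinct $s_i$. Applying $\prod_j(\partial+s_j)$ gives $Q(\partial)\chi=0$, where

$$Q(t)=\sum_ia_i\prod_{j\ne i}(t+s_j)\not\equiv0 .$$

This contradicts (4).

Hence $pf\equiv0$ on $R_p$, and (17) forces every $\psi_s$ to vanish on $\ker p$. As regular $p$ are dense, $\Phi_s(x)\wedge x=0$. Undoing the normalization, every one of our maps $\Phi$ satisfies

$$\big(\Phi(x)-\Phi(x')\big)\wedge D\Phi(x')(x-x')=0\quad\text{for all }x'\in E\Sigma. \tag{18}$$

**(v) Conclusion.** Keep the origin in $\Sigma$ and take the form attached to it, for which $s=0$. By (18) with $x'=0$, we have $\Phi=x/\rho(x)$ with $\rho$ analytic and $\rho(0)=1$. For another point $x'\in E\Sigma$, (18) says that

$$x-\frac{\rho(x)}{\rho(x')}\,x'\qquad\text{and}\qquad x-\frac{\rho(x')+D\rho(x')(x-x')}{\rho(x')}\,x'$$

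are parallel. Taking $x$ independent of $x'$ shows that $\rho$ is affine, say $\rho=1+bx$. Then $(D\Phi)^{-1}=\rho(I+xb)$, and (16) becomes

$$f=\lambda\rho\,\big(Fz-(c-bFz)x\big).$$

Return to the original origin. By analyticity, $f\wedge Q=0$ for a non-zero polynomial map $Q=L-\gamma x$ with $L,\gamma$ affine. By Lemma 4.3(a), $Q=\mu f$ near $0$.

If $\mu(0)=0$, then $Q$ has no terms of order below two, so it is $x$ times a non-zero linear function. Then $Fz\wedge x=0$, which is false since $B\ne0$. Hence $\mu(0)\ne0$, and rescaling gives (12). Finally, if $\gamma$ vanished on $T$, then $M$ would be flat. ∎

**Proposition 5.3.** *Assume (R) and (12), with $\gamma$ non-zero on $T$. Then (T) fails on every closed convex neighbourhood of $0$.*

*Proof.* Choose $a,b\in T$ with $\gamma(a)=0$, $\gamma(b)>0$, and $Ea,Eb$ independent. Choose $p_\pm$ with $p_\pm Ea=2$ and $p_\pm Eb=\pm1$. Let

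$$\psi(z)=\min\{p_+x,\ p_-x,\ p_+Fz,\ -p_-Fz\}.$$

At stationary points near $0$ we have $Fz=\gamma(z)x$. So $\psi\le0$ there, since otherwise $\gamma(z)$ would be both positive and negative.

Let $\sigma(t)=\arctan\varepsilon t$. In Brunovský coordinates, the curve $a+\sigma b$ determines a trajectory of $\dot x=Fz$ of the form

$$\bar z=a+\sigma b+\sum_{j\ge1}\sigma^{(j)}b_j,$$

with finitely many fixed vectors $b_j$. We have $|\sigma^{(j)}|\le C\varepsilon^{j-1}\sigma'$. So for a fixed small $\varepsilon$, the functions $p_\pm\bar x$ exceed a positive constant and $\pm p_\pm F\bar z\ge\sigma'/2$. Thus $\psi(\bar z(t))\ge c/(1+t^2)$ for some $c>0$.

Put

$$\rho(t)=\rho_0+\int_0^t\gamma(\bar z),\qquad\zeta=\bar z/\rho .$$

For large $\rho_0$ we have $\rho\ge\rho_0/2+c'|t|$ with $c'>0$, and $|\zeta|+|\dot\zeta|\le C/\rho$. Direct differentiation shows that $\zeta$ satisfies $\dot x=Fz-\gamma(z)x$. After a change of time, it is an arbitrarily small non-constant solution of (1) tending to $0$ at both ends. Moreover, for some $c'',\delta>0$,

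$$\psi(\zeta)\ge c''\rho^{-3}\ge\delta|\zeta|^3.$$

Let (12) hold for $|z|\le2r$, and arrange that $|\zeta|\le r$. For large $C$, consider the strictly concave function

$$u(z)=\psi(z)-\delta|z|^3-C\max\{|z|-r,0\}.$$

It vanishes at $0$, is negative on $M\setminus\{0\}$, and is non-negative along $\zeta$.

The linearization with state $z$ and input $\dot v$ is controllable. So for large $k$ we can join $\zeta(k)$ to $\zeta(-k-1)$ by solutions that shrink to $0$ as $k\to\infty$. Concatenate these with the arcs $\zeta|_{[-k,k]}$. The resulting solution has $\omega$-limit set $\zeta(\mathbb R)\cup\{0\}$. It satisfies $J=0=u^*$ and does not converge. ∎

We now finish the proof of Theorem 3.2. Each of statements 1–3 implies (C) by Lemma 4.1. Condition (C) implies statement 4, with analytic data, by Propositions 5.1 and 5.2. Statement 4 implies statements 1 and 2 by Theorem 3.1, and hence implies (C).

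Condition (C) also implies statement 3. In the flat case (T) holds on a small ball. In the other case $\gamma$ is non-zero on $\ker F$, so $(\gamma,F-sE)$ is onto for small $s$, and Theorem 3.1 gives (T₁) on a small ball.

If (T) holds near $0$, then (C) holds and Proposition 5.3 excludes the non-flat case. So the system is of Volterra type. The converse is in Theorem 3.1. The last assertion of the theorem follows from Lemma 4.1. ∎

### 5.3. Proof of Corollary 3.3

If $f=\lambda L$ and $0\in\operatorname{co}f(S)$, then $0\in\operatorname{co}L(S)=L(\operatorname{co}S)$. So the system is in $\mathcal A$.

Conversely, a system in $\mathcal A$ has (T) by [10]. By Theorem 3.2, $M=\ker F$ in a small ball. For $p\ne0$, the half-ball $\{pFz>0\}$ is convex and misses $M$, so $0$ is not in the convex hull of its image under $f$. Hence $qf\ge0$ on it for some $q\ne0$. The linear terms show that $q$ is a positive multiple of $p$.

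Applying this to $p$ and $-p$ gives $pf=0$ whenever $pFz=0$. Thus $f\wedge Fz=0$, and Lemma 4.3(a) gives $f=\lambda Fz$ with $\lambda(0)=1$. ∎

### 5.4. Proof of Theorem 3.5

Let $X\subset\mathbb R^2$ be convex and compact. Let $b$ have a compact graph and non-empty convex images on $X$, and let a solution of $\dot x\in b(x)$ stay in $X$ for all large $t$. We claim that $0\in b(x)$ for some $x\in X$.

Otherwise, separation and a partition of unity give a continuous field $\alpha$ on $X$ with $\alpha(x)\cdot y\ge\delta>0$ for all $y\in b(x)$. For small $\tau$, consider the polygon with vertices $x(k\tau)$, $k$ large. By uniform continuity, the scalar product of $\alpha$ with each edge vector is at least $\delta\tau/2$ along that edge.

By compactness, we can find two vertices as close as we wish. Replacing the later one by the earlier gives a closed polygon in $X$ along which $\alpha$ makes an acute angle with the edges. Consecutive edges cannot be opposite. So stopping at the first self-intersection gives a simple closed polygon with the same property. Along it $\alpha$ has winding number $\pm1$, so $\alpha$ vanishes inside it. This contradiction proves the claim.

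Let $K_\varepsilon$ be the closed $\varepsilon$-neighbourhood, within the domain, of the convex hull of the $\omega$-limit set. For (a), apply the claim to $\operatorname{co}b$ on $K_\varepsilon$. For (b), apply it on $X=EK_\varepsilon$ to

$$b(x)=\{f(x,v):(x,v)\in K_\varepsilon\},$$

which has convex images because $f$ is affine in $v$. Letting $\varepsilon\to0$ gives a stationary point in the convex hull of the $\omega$-limit set. In case (b), this implies (B) as in Section 5.1(ii). ∎
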